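# Product identities among marginal densities: universality, and undecidability for a fixed number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract** A coin, in the sense of Wang (Ann. Inst. Stat. Math. 62:747–773, 2010), is a product of integer powers of marginal densities. Given $k$ coins that do not depend on the dominating measure, every strictly positive finite distribution has a relation group, formed by the exponent vectors for which the product of these coins is constant. We determine which families of relation groups can occur in a conditional independence model. They are exactly the recursively enumerable families of saturated subgroups of $\mathbb Z^k$ that contain $\mathbb Z^k$ and are closed under intersection. It follows that, for a fixed and sufficiently large number of variables, no algorithm decides whether two coin identities imply a conditional independence statement. The construction and the undecidability also hold for positive densities whose marginals have square-integrable logarithms.

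**Keywords** Cain · Coin identity · Conditional independence · Hilbert's tenth problem · Odds ratio · Undecidability

## 1 Introduction

Conditional independence (CI) has been studied as a formal calculus since Dawid (1979) and Pearl and Paz (1987). For a positive density, a CI statement says that a certain product of marginal densities and their reciprocals equals one. Several methods of inference work with all products of this kind. Among them are the structural imsets of Studený (2005) and the linear algebraic method of Tanaka et al. (2015). Wang (2010) called such products *coins* and made identities between them the basic statements of the cain algebra. He proposed that their consequences be derived mechanically, in the manner of a Gröbner basis computation. Coin identities express more than CI does. A classical example is the exact form of the superposition formula of Kirkwood (1935), which holds in the perfect tables of Darroch (1962).

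The known obstacles to mechanical inference concern a growing number of variables. Studený (1992) showed that CI has no finite axiomatization. Li (2023) and Kühne and Yashfe (2022) showed that CI implication is undecidable, using distributions with functional dependences and hence with zeros. These theorems say nothing about a fixed set of variables, on which there are only finitely many CI implications. On such a set there are infinitely many coin identities, but they are described by integer vectors of fixed length, and the group operations on them amount to linear algebra. One might therefore expect a complete algorithm for each finite Boolean lattice.

We show that this expectation fails, and we describe the possible behaviour of coin identities in a CI model. Apart from three elementary restrictions, any pattern of multiplicative relations among $k$ coins can be enforced by finitely many CI statements on positive distributions (Theorem 3). For instance, there is a CI model in which one nontrivial conditional odds ratio can be the $m$th power of another exactly when $m$ is prime. Implication from coin identities to CI is consequently undecidable on one fixed set of variables (Theorem 4).

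The proof makes CI statements impose linear equations on conditional log odds ratios, regarded as operators. These equations can in turn express any Diophantine condition. Two ideas come from elsewhere. Three conditionally independent indicators determine a latent variable, as in Kruskal (1977) and Allman et al. (2009). Storing the input of an undecidable problem in a numerical parameter of a system of fixed size was used for quantum correlations by Fu et al. (2021).

Section 2 defines relation groups and the coins that we use. Section 3 proves three laws that turn CI statements into operator equations. Section 4 contains the main results and Sect. 5 some open questions. The two longest proofs are given in the Appendix.

## 2 The relation group

### 2.1 Definition and basic properties

Let $N$ be a finite set of random variables. Subsets of $N$ are regarded as random vectors, and juxtaposition denotes union. Suppose that their distribution $P$ has a positive density with respect to a product measure, and write $\mathbb T^A$ for the marginal density of $A\subseteq N$.

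A *coin* is a product $\prod_A(\mathbb T^A)^{u_A}$ with integer exponents. It is *balanced* if $\sum_{A\ni j}u_A=0$ for every $j\in N$. A balanced coin does not depend on the dominating product measure. We therefore take all densities $\mathbb T^A$ with respect to the product $\mu$ of the one-dimensional marginals of $P$. Equalities of functions hold almost everywhere.

**Definition 1** *(regular distribution)* $P$ is *regular* if $\mathbb T^N>0$ and $\log\mathbb T^A\in L^2(\mu)$ for every $A$. It is a *table* if every variable has finitely many values and every cell has positive probability.

Tables and nonsingular Gaussian distributions are regular. For disjoint sets $A,B,C$, the CI statement $A\perp\!\!\!\perp B|C$ is the balanced identity $\mathbb T^{ABC}\mathbb T^C=\mathbb T^{AC}\mathbb T^{BC}$. Mutual conditional independence of several variables is a finite list of CI statements.

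**Definition 2** *(relation group)* The *relation group* of balanced coins $\mathbb T_1,\dots,\mathbb T_k$ under $P$ is

$$L(P)=\{a\in\mathbb Z^k \mid \mathbb T_1^{a_1}\cdots\mathbb T_k^{a_k}\text{ is constant}\}.$$

Here the subscripts merely number the coins.

**Definition 3** *(admissible family)* A family $\mathcal F$ of subgroups of $\mathbb Z^k$ is *admissible* if the following hold.

- F1: Every $L\in\mathcal F$ is saturated, that is, $ma\in L$ and $m\ne0$ imply $a\in L$.
- F2: $\mathbb Z^k\in\mathcal F$, and $L,L'\in\mathcal F$ imply $L\cap L'\in\mathcal F$.
- F3: $\mathcal F$ is recursively enumerable, subgroups being given by finite sets of generators.

A proper inclusion of saturated subgroups lowers the rank. Any intersection of saturated subgroups is therefore an intersection of finitely many of them, and an admissible family is closed under arbitrary intersections.

**Proposition 1** *For any balanced coins $\mathbb T_1,\dots,\mathbb T_k$ and any set $\Sigma$ of CI statements on $N$, the relation groups of the tables satisfying $\Sigma$ form an admissible family.*

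*Proof* F1 holds because coins are positive. A table of independent variables satisfies $\Sigma$ and has relation group $\mathbb Z^k$. Given two tables satisfying $\Sigma$, draw from them independently and pair the corresponding variables. The new table satisfies $\Sigma$. Each of its coins is the product of the two original coins, evaluated at separate arguments, and so is constant only if both are. This proves F2.

For F3, let $L=L(P)$. The tables of the same format that satisfy $\Sigma$ and whose relation group contains $L$ form a semialgebraic set defined over $\mathbb Q$. Tables with algebraic entries are dense in this set. Being nonconstant is an open condition, so their relation groups have intersection $L$. Pairing finitely many of them gives an algebraic table with relation group $L$.

It therefore suffices to list the algebraic tables satisfying $\Sigma$ and compute their relation groups. This is possible because the group of multiplicative relations among given nonzero algebraic numbers has generators of computably bounded size (Masser 1988). □

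### 2.2 The cross-ratio coins

Fix four variables $X,X',Y,Y'$. For a further variable $Z$ we define the balanced coin

$$\Omega_Z=\frac{\mathbb T^{XYZ}\,\mathbb T^{X'Y'Z}}{\mathbb T^{XY'Z}\,\mathbb T^{X'YZ}}.\tag{1}$$

*Example 1* If the four triples in (1) have the same distribution, then $\Omega_Z$ is the odds ratio of $X$ and $Y$ given $Z$, evaluated at $x,x',y,y'$.

Let $M_X$ denote integration over $x$ with respect to the distribution of $X$, and similarly for other variables. Put

$$\ell=\log\mathbb T^{XYZ},\qquad \ell^\circ=(1-M_X)(1-M_Y)\ell .$$

For a regular distribution, $X\perp\!\!\!\perp Y|Z$ holds if and only if $\ell^\circ=0$.

**Notation 1** $\Theta(X,Y|Z):L^2(Y)\to L^2(X)$ *is the integral operator with kernel* $M_Z\ell^\circ$.

For a regular distribution this is a Hilbert–Schmidt operator, hence compact.

## 3 The operator calculus

Throughout this section $P$ is regular. For disjoint $A,B\subseteq N$, let $E_{AB}:L^2(B)\to L^2(A)$ be conditional expectation given $A$, the spaces being taken under $P$. Then $E_{BA}=E_{AB}^*$, and

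$$A\perp\!\!\!\perp C|B\ \Longrightarrow\ E_{AC}=E_{AB}E_{BC}.\tag{2}$$

We write $R_A(B)$ for the closure of the range of $E_{AB}$.

### 3.1 The I-law

Let $H$ and $G$ be variables, and let $K$ be a set of other variables. We denote by $\mathrm{Inc}_H(K,G)$ the following seven statements. The variables $U_1,U_2,U_3$ are new in each use.

$$\begin{gathered}
H\perp\!\!\!\perp K|U_1,\quad H\perp\!\!\!\perp G|U_1,\quad U_1\perp\!\!\!\perp U_2|K,\quad U_1\perp\!\!\!\perp U_2|G,\\
K\perp\!\!\!\perp U_2|H,\quad H\perp\!\!\!\perp K|U_3,\quad H\perp\!\!\!\perp U_3|U_2 .
\end{gathered}\tag{3}$$

**Lemma 1** *(law of inclusion)* $\mathrm{Inc}_H(K,G)$ *implies* $R_H(K)\subseteq R_H(G)$.

*Proof* By (2) and the first five statements, $E_{HU_1}E_{U_1U_2}$ can be computed through $K$ or through $G$. This gives

$$E_{HK}E_{KH}E_{HU_2}=E_{HG}E_{GU_2}.$$

Thus $E_{HK}E_{HK}^*$ maps $R_H(U_2)$ into $R_H(G)$. The last two statements give $R_H(K)\subseteq R_H(U_3)\subseteq R_H(U_2)$. Finally, $E_{HK}E_{HK}^*$ is self-adjoint with kernel $R_H(K)^\perp$, so it maps $R_H(K)$ onto a dense subspace of $R_H(K)$. □

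### 3.2 The T-law

**Definition 4** *(link)* A *link* between variables $H$ and $H'$ consists of new variables $G,G_1,G_2,G_3$ and, for both $J=H$ and $J=H'$, the following statements:

1. $G_1,G_2,G_3$ are mutually independent given $J$;
2. $J\perp\!\!\!\perp G|G_i$ for $i=1,2,3$;
3. $\mathrm{Inc}_J(G_1G_2,G)$.

We call $G$ the *leading variable*. To *attach* a pair $YZ$ to the link is to add $YZ\perp\!\!\!\perp G|J$ and $\mathrm{Inc}_J(YZ,G)$ for both values of $J$.

**Lemma 2** *(law of transport) Suppose that the statements of a link hold.*

*(i) There are $\sigma$-fields $\mathcal A_H,\mathcal A_{H'}$ with $R_J(G)=L^2(\mathcal A_J)$. The rule $E_{HG}f\mapsto E_{H'G}f$ defines an isometry $\Gamma$ of $R_H(G)$ onto $R_{H'}(G)$, induced by an isomorphism of measure algebras.*

*(ii) If $YZ$ is attached, then $\log\mathbb T^{HYZ}$ lies in $R_H(G)\otimes L^2(Y)\otimes L^2(Z)$, and applying $\Gamma$ in its first argument gives $\log\mathbb T^{H'YZ}$. In particular,*

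$$\Theta(H',Y|Z)=\Gamma\,\Theta(H,Y|Z).$$

*Proof* For a bounded function $f$ of $G$, put $f^J=E_{JG}f$ and $f_i=E_{G_iG}f$. By item 2, $f^J=\mathrm E(f_i|J)$. By item 1, for bounded $f,g,h$,

$$f^Jg^J=\mathrm E(f_1g_2|J),\qquad \mathrm E(f^Jg^Jh^J)=\mathrm E(f_1g_2h_3).\tag{4}$$

By the first equation and the I-law, $f^Jg^J\in R_J(G)$. The functions $g^J$ are dense in $R_J(G)$, so multiplication by $f^J$ preserves this space. Hence $R_J(G)$ contains all polynomials in the functions $f^J$. It therefore equals $L^2(\mathcal A_J)$, where $\mathcal A_J$ is the $\sigma$-field they generate.

The right side of the second equation does not involve $J$. Taking $h=1$ shows that $\Gamma$ is a well-defined surjective isometry. General $h$ then gives $\Gamma(f^Hg^H)=f^{H'}g^{H'}$, because both sides lie in $R_{H'}(G)$. By continuity,

$$\Gamma(f^H\varphi)=f^{H'}\,\Gamma\varphi\qquad(\varphi\in R_H(G)).$$

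Since $\Gamma1=1$, the two families of bounded variables $(f^H)_f$ and $(f^{H'})_f$ have the same moments and thus the same joint distribution. Moreover, $\Gamma$ sends a function of the first family to the same function of the second. This proves (i).

For (ii), let $\varphi$ be a bounded function of $YZ$. By the I-law, $E_{J,YZ}\varphi\in R_J(G)$. Its inner product with $f^J$ equals $\mathrm E\{\varphi(Y,Z)f(G)\}$ for both values of $J$. Hence $E_{H',YZ}\varphi=\Gamma E_{H,YZ}\varphi$. Now

$$E_{J,YZ}\varphi=M_YM_Z(\mathbb T^{JYZ}\varphi).$$

As $\varphi$ is arbitrary, $\mathbb T^{JYZ}$ is measurable for the product of $\mathcal A_J$ with the $\sigma$-field of $YZ$, and the isomorphism in (i) carries $\mathbb T^{HYZ}$ to $\mathbb T^{H'YZ}$. An isomorphism of measure algebras commutes with logarithms and preserves integrals, which gives the assertion. □

### 3.3 The S-law

We denote by $\mathrm{Sum}(X,Y;Z_1,\dots,Z_s)$ the statements that $X\perp\!\!\!\perp Y$, that $Z_1,\dots,Z_s$ are mutually independent given $XY$, and that $X\perp\!\!\!\perp Y|Z_1\cdots Z_s$.

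**Lemma 3** *(law of summation) Under these statements, the function $\ell_i^\circ$ formed from $\mathbb T^{XYZ_i}$ does not depend on $z_i$, and $\sum_i\Theta(X,Y|Z_i)=0$.*

*Proof* The first two conditions give $\mathbb T^{XYZ_1\cdots Z_s}=\prod_i\mathbb T^{XYZ_i}$. The third then gives $\sum_i\ell_i^\circ(x,y,z_i)=0$. Integrating over all $z_j$ with $j\ne i$ proves the first assertion. Integrating over all of them proves the second. □

### 3.4 Operator systems

The S-law adds operators, and the T-law multiplies them by isometries on either side. Together they express equations of the following kind.

**Definition 5** *(operator system)* An *operator system* has finitely many *generators* $g_1,\dots,g_m$ and finitely many *unknowns* $\theta_1,\theta_2,\dots$, of which the first $k$ are *distinguished*. It has finitely many equations. Each sets to zero an integer linear combination of terms $w\theta_iw'$, where $w,w'$ are words in the generators and their inverses.

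A *solution* consists of real Hilbert spaces $\mathcal H,\mathcal K$, an orthogonal operator on each of them for every generator, and compact operators $\theta_i:\mathcal K\to\mathcal H$ satisfying the equations. A generator acts on $\mathcal H$ when written on the left, and on $\mathcal K$ when written on the right. The *relation group* of the solution is

$$\{a\in\mathbb Z^k\mid a_1\theta_1+\dots+a_k\theta_k=0\}.$$

In a *permutation solution*, $\mathcal H=\mathcal K=\mathbb R^S$ for a finite set $S$ with the uniform distribution. Each $g_h$ acts on both spaces as $f\mapsto f\circ\pi_h$ for a permutation $\pi_h$ of $S$, and each kernel $\theta_i(x,y)$ has mean zero in each argument.

**Theorem 1** *(simulation) For every operator system there is a finite set $\Sigma$ of CI statements, on variables that include $X,X',Y,Y',Z_1,\dots,Z_k$, such that the coins $\Omega_i=\Omega_{Z_i}$ have the following properties.*

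*(i) If a regular $P$ satisfies $\Sigma$, then $L(P)$ is the relation group of a solution. Moreover, $\prod_i\Omega_i^{a_i}=1$ for all $a\in L(P)$, and $\Omega_i=1$ if and only if $X\perp\!\!\!\perp Y|Z_i$.*

*(ii) The relation group of every permutation solution equals $L(P)$ for some table $P$ satisfying $\Sigma$.*

The proof is in the Appendix.

## 4 Universality

### 4.1 The relation groups of a CI model

Operator equations are linear in their unknowns. Nevertheless, their traces on finite-dimensional invariant subspaces can enforce both integrality and multiplication. This leads to the next theorem, also proved in the Appendix.

**Theorem 2** *For every admissible family $\mathcal F$ there is an operator system such that every solution has its relation group in $\mathcal F$, and every member of $\mathcal F$ is the relation group of a permutation solution.*

**Theorem 3** *(universality) For a family $\mathcal F$ of subgroups of $\mathbb Z^k$, $k\ge1$, the following are equivalent.*

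*(i) $\mathcal F$ is admissible.*

*(ii) There are a finite set of variables, $k$ balanced coins and a set $\Sigma$ of CI statements such that $\mathcal F=\{L(P)\mid P\text{ is a table satisfying }\Sigma\}$.*

*In that case one can take the coins $\Omega_1,\dots,\Omega_k$ and choose $\Sigma$ so that every regular $P$ satisfying $\Sigma$ has $L(P)\in\mathcal F$, and $\prod_i\Omega_i^{a_i}=1$ for all $a\in L(P)$.*

*Proof* Proposition 1 shows that (ii) implies (i). For the remaining assertions, apply Theorem 1 to the system of Theorem 2. □

**Corollary 1** *For every recursively enumerable set $R\subseteq\mathbb Z$ there is a finite set $\Sigma$ of CI statements with the following property. The implication*

$$\Sigma\ \ \&\ \ \Omega_2=\Omega_1^{\,m}\quad\Longrightarrow\quad X\perp\!\!\!\perp Y|Z_1\tag{5}$$

*holds for all regular distributions if $m\notin R$, and fails for some table if $m\in R$.*

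*Proof* Let $\mathcal F$ consist of $\{0\}$, $\mathbb Z^2$ and the groups $\mathbb Z(m,-1)$ with $m\in R$. This family is admissible. Construct $\Sigma$ from Theorems 1 and 2. Then the second premise of (5) means that $(m,-1)\in L(P)$, and the conclusion means that $(1,0)\in L(P)$.

If $m\notin R$, the only member of $\mathcal F$ containing $(m,-1)$ is $\mathbb Z^2$. If $m\in R$, some table satisfying $\Sigma$ has relation group $\mathbb Z(m,-1)$, which does not contain $(1,0)$. □

*Example 2* When $R$ is the set of primes, (5) has a counterexample exactly when $m$ is prime. The variables and the CI statements do not depend on $m$.

### 4.2 The implication problem

**Theorem 4** *(undecidability) There is a number $n_0$ such that the following holds for every $n\ge n_0$. Let $\mathcal P$ be any class of regular distributions of $n$ variables that contains all tables.*

*(i) No algorithm decides whether two given balanced coin identities imply a given CI statement in $\mathcal P$. This remains true when the first identity and the CI statement are suitably fixed.*

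*(ii) The valid implications of this form are not recursively enumerable. Hence no sound proof system with mechanically checkable proofs derives all of them.*

*(iii) Among the implications that fail for some table, the size of the smallest such table has no computable bound in terms of the exponents.*

*Proof* Apply Corollary 1 to a recursively enumerable set $R$ that is not recursive, and let $n_0$ be the number of variables used. Additional variables are harmless: they can be marginalized out, or added independently to a counterexample.

We replace $\Sigma$ by one identity, as in the product formula of Studený (2005). For the $j$th statement $A\perp\!\!\!\perp B|C$ of $\Sigma$, put

$$Q_j=\mathbb T^{AC}\mathbb T^{BC}/(\mathbb T^{ABC}\mathbb T^C).$$

Then $Q_j$ has expectation one under $P$. If $\prod_jQ_j=1$, the arithmetic mean of the $Q_j$ is at least one and has expectation one. So equality holds in the arithmetic–geometric mean inequality, and every $Q_j$ equals one. Thus $\Sigma$ is equivalent to $\prod_jQ_j=1$.

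The implication (5) is valid in $\mathcal P$ exactly when $m\notin R$. The complement of $R$ is not recursively enumerable, which proves (i) and (ii). For tables of a given format, (5) is a first-order sentence about real numbers and is decidable by Tarski's theorem. A computable bound in (iii) would therefore decide $R$. □

## 5 Discussions

On a fixed set of variables, CI implication is a finite problem, and the consequences of coin identities under multiplication and division are found by linear algebra. Theorem 4 shows that the probabilistic consequences are much harder to find. One integer exponent, in one identity on six of the variables, is enough to make them undecidable. Any sound algorithm for deriving CI from coin identities must therefore miss infinitely many valid implications on a single finite Boolean lattice.

The construction uses neither zero probabilities nor strong dependence. The tables built in the Appendix can be taken arbitrarily close to the uniform table.

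Three questions remain open. First, our $n_0$ depends on a Diophantine definition of a nonrecursive set and is large; we do not know its least possible value. Second, we do not know whether one premise can replace the two in Theorem 4. Third, square integrability provides the compactness needed in Theorem 2, and our proof does not cover arbitrary positive densities.

## Appendix

*Proof of Theorem 1.* **Step 1: a normal form.** By introducing new unknowns for negatives and partial products, we may assume that every equation has one of the forms

$$\text{(a) }\ \theta_{i_1}+\dots+\theta_{i_s}=0,\qquad\text{(b) }\ g_h\theta_i+\theta_j=0,\qquad\text{(c) }\ \theta_ig_h^{-1}+\theta_j=0 .$$

Replace each occurrence of an unknown $\theta$ in these equations by a new unknown $\theta''$. For each replacement, add $\theta+\theta'=0$ and $\theta'+\theta''=0$, with $\theta'$ also new. For each distinguished $\theta_i$, add one more equation $\theta_i+\theta'=0$ with a new $\theta'$. The resulting system has the following properties.

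- No unknown occurs twice in an equation, and two equations share at most one unknown.
- An unknown occurs in at most one equation of type (b) or (c).
- Each distinguished unknown occurs in an equation of type (a), and in none of the other types.

Solutions and permutation solutions extend uniquely to the new system, with the same relation groups.

**Step 2: the statements.** Take $X,X',Y,Y'$ and one variable $Z_i$ for each unknown. Include links numbered $0,\dots,m$ between $X$ and $X'$, with leading variables $G^0,\dots,G^m$. For $h\ge1$ and $J=X,X'$, include $\mathrm{Inc}_J(G^h,G^0)$ and $\mathrm{Inc}_J(G^0,G^h)$. Do the same between $Y$ and $Y'$, with leading variables $\tilde G^h$. Then add the following.

- For an equation (a), include $\mathrm{Sum}(X,Y;Z_{i_1},\dots,Z_{i_s})$.
- For an equation (b), attach $YZ_i$ to $X$-link $h$ and $YZ_j$ to $X$-link $0$, and include $\mathrm{Sum}(X',Y;Z_i,Z_j)$.
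- For an equation (c), attach $XZ_i$ to $Y$-link $h$ and $XZ_j$ to $Y$-link $0$, and include $\mathrm{Sum}(X,Y';Z_i,Z_j)$.
- For $i\le k$, attach $YZ_i$ and $Y'Z_i$ to $X$-link $0$, and $XZ_i$ to $Y$-link $0$.

This defines $\Sigma$.

**Step 3: proof of (i).** Let $\Gamma_h$ and $\tilde\Gamma_h$ be the isometries given by the T-law for the $X$-links and the $Y$-links. By the I-law, all $\Gamma_h$ have the same domain $\mathcal H=R_X(G^0)$ and the same range. Likewise, all $\tilde\Gamma_h$ have domain $\mathcal K=R_Y(\tilde G^0)$ and a common range.

Let $g_h$ act as $\Gamma_0^{-1}\Gamma_h$ on $\mathcal H$ and as $\tilde\Gamma_0^{-1}\tilde\Gamma_h$ on $\mathcal K$. Put $\Theta_i=\Theta(X,Y|Z_i)$. Let $\theta_i$ be the restriction of $\Theta_i$ to $\mathcal K$, followed by the orthogonal projection onto $\mathcal H$.

Equations (a) follow from the S-law. For (b) and (c), the T-law and the S-law give respectively

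$$\Gamma_h\Theta_i+\Gamma_0\Theta_j=0,\qquad \Theta_i\tilde\Gamma_h^{-1}+\Theta_j\tilde\Gamma_0^{-1}=0 .$$

Hence we have a solution.

Let $i\le k$. By the T-law on both sides, $\log\mathbb T^{XYZ_i}$ lies in $\mathcal H\otimes\mathcal K\otimes L^2(Z_i)$. So $\theta_i$ and $\Theta_i$ have the same kernel, which we also denote by $\theta_i$. By the S-law,

$$\log\mathbb T^{XYZ_i}=\theta_i(x,y)+\varphi_i(x,z)+\psi_i(y,z),$$

with $\varphi_i\in\mathcal H\otimes L^2(Z_i)$ and $\psi_i\in\mathcal K\otimes L^2(Z_i)$. In particular, $\theta_i=0$ if and only if $X\perp\!\!\!\perp Y|Z_i$.

The logarithms of the other three densities in (1) are obtained by applying $\Gamma_0$, $\tilde\Gamma_0$, or both. These maps fix constants, so the terms $\varphi_i$ and $\psi_i$ cancel, and

$$\log\Omega_i=\theta_i+(\Gamma_0\otimes\tilde\Gamma_0)\theta_i-(\Gamma_0\otimes1)\theta_i-(1\otimes\tilde\Gamma_0)\theta_i .\tag{6}$$

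The four terms depend on four different pairs of variables and have mean zero in each of their arguments. They are therefore orthogonal in $L^2(\mu)$. It follows that $\sum_ia_i\log\Omega_i$ has $\mu$-mean zero and norm $2\|\sum_ia_i\theta_i\|_2$. This proves (i).

**Step 4: the primary blocks.** Fix a permutation solution, let $\pi_0$ be the identity, and let $\eta>0$ be small. We shall prescribe distributions on certain sets of variables, called *blocks*, and then combine them.

The variables $Z_i$ take values in $S\times\{-1,1\}$, and all other variables take values in $S$. A *$\rho$-copy* of a variable in $S$ equals it with probability $\rho$ and is otherwise drawn uniformly.

Define $v_i$ by $\exp(-\eta^6\theta_i)=1+\eta^6v_i$. It remains bounded as $\eta\to0$. For $z=(s,b)$, put

$$r_i(x,y,z)=e^{\eta^6\theta_i(x,y)}\,\{1+\eta^3b\,v_i(x,s)\}\,\{1+\eta^3b\,|S|\,1_{[y=s]}\}.\tag{7}$$

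The average of $r_i$ over $z$ is one, and $r_i=1+O(\eta^3)$. Thus $r_i$ is a density with respect to the uniform distribution, under which $x$ and $y$ are independent and uniform. The *primary blocks* are the following.

- **Sums.** The variables of a Sum of type (a) have density $\prod r_i(x,y,z_i)$. For types (b) and (c), the densities are $r_i(\pi_hx',y,z_i)\,r_j(x',y,z_j)$ and $r_i(x,\pi_hy',z_i)\,r_j(x,y',z_j)$.
- **Links.** For $X$-link $h$, there is a block $XG_1G_2G_3$ in which $X$ is uniform and the $G_l$ are conditionally independent $\eta^3$-copies of $X$. There are also three blocks $XG_lG$, each a Markov chain in which $G_l$ is an $\eta^3$-copy of $X$ and $G$ is an $\eta$-copy of $G_l$.
- **Attachments.** If $YZ_i$ is attached to $X$-link $h$, there is a block $XYZ_iG$. Here $XYZ_i$ has density $r_i$, and $G$ is an $\eta^4$-copy of $X$ independent of $YZ_i$ given $X$. An attachment of $Y'Z_i$ is treated in the same way, with $Y'$ in place of $Y$.

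Each block of the last two kinds has a companion with $X'$ in place of $X$, obtained by the substitution $x=\pi_hx'$. The blocks for $Y$-links are defined symmetrically.

In a Sum block, the exponential factors in (7) multiply to one because the $\theta_i$ satisfy the corresponding equation. No remaining factor involves both the first and the second argument, so the Sum statements hold. The statements of the links and attachments, other than those of the form (3), hold by construction.

We check that two distinct primary blocks agree on their intersection. By Step 1, the intersection contains at most one $Z_i$.

Suppose first that it contains $Z_i$. Draw $(X,Y,Z_i)$ from $r_i$. Define $X'$ by $X=\pi_hX'$, where $h$ is the $X$-link to which $Z_i$ is attached, or $h=0$ if there is none. Define $Y'$ in the same way. Draw the leading variables of these two links as $\eta^4$-copies of $X$ and $Y$. After removing any other $Z_j$, every block containing $Z_i$ is a marginal of this one distribution.

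Suppose next that the intersection contains no $Z_i$, but contains one of the variables $G,G_1,G_2,G_3$ of a link, say an $X$-link. After removing $Z_i$, the blocks concerned have the forms $JG_1G_2G_3$, $JG_lG$ and $JJ'G$, with $J\in\{X,X'\}$ and $J'\in\{Y,Y'\}$. Here $J'$ is uniform and independent of the rest. For fixed $J$, all these blocks give the same distributions to $JG_l$ and to $JG$. Changing $J$ only relabels its values, so it does not change the distribution of the other variables.

In the remaining case, the intersection contains at most one of $X,X'$ and at most one of $Y,Y'$. These are independent and uniform in both blocks.

**Step 5: the blocks for the I-law.** Consider an instance of $\mathrm{Inc}_H(K,G)$. The sets $HK$ and $HG$ lie in primary blocks. For two random vectors $A,B$, write their joint density, relative to the product of their two distributions, as $1+d_{AB}$. In a Markov chain $A,B,C$ we have $d_{AC}=d_{AB}*d_{BC}$, where $*$ averages the product over $B$.

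Put $\delta(x,x')=|S|\,1_{[x=x']}-1$. This is the identity for $*$ on kernels of mean zero. After relabelling the values of $G$, we have $d_{HG}=\eta^4\delta$. Also $\kappa=d_{HK}=O(\eta^3)$. Let $\tau=\kappa*\kappa^{\mathsf T}=O(\eta^6)$. Take $U_1,U_2,U_3$ uniform, and prescribe

$$\begin{gathered}
d_{HU_1}=d_{HU_2}=d_{U_2U_3}=\eta\delta,\qquad d_{HU_3}=\eta^2\delta,\qquad d_{U_1G}=\eta^3\delta,\\
d_{U_1K}=\eta^{-1}\kappa,\qquad d_{U_2K}=\eta\kappa,\qquad d_{U_3K}=\eta^{-2}\kappa,\\
d_{U_1U_2}=\tau,\qquad d_{GU_2}=\eta^{-3}\tau .
\end{gathered}$$

All these kernels tend to zero. For each statement $A\perp\!\!\!\perp C|B$ in (3), let the block $ABC$ be the Markov chain determined by $d_{AB}$ and $d_{BC}$. Its third pair has the prescribed distribution, since the seven products, in the order of (3), are

$$\begin{gathered}
\eta\delta*\eta^{-1}\kappa=\kappa,\qquad \eta\delta*\eta^3\delta=\eta^4\delta,\qquad \eta^{-1}\kappa*\eta\kappa^{\mathsf T}=\tau,\qquad \eta^3\delta*\eta^{-3}\tau=\tau,\\
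\kappa^{\mathsf T}*\eta\delta=\eta\kappa^{\mathsf T},\qquad \eta^2\delta*\eta^{-2}\kappa=\kappa,\qquad \eta\delta*\eta\delta=\eta^2\delta .
\end{gathered}$$

Hence the seven blocks agree with one another. Each of them meets any other block in a subset of $HK$ or of $HG$, where it agrees with the primary blocks. So any two blocks agree on their intersection.

**Step 6: combining the blocks.** Let $q_B$ be the density of block $B$ with respect to the uniform distribution. Take its usual analysis of variance decomposition $q_B=\sum_{A\subseteq B}q^A$ (Hoeffding 1948). The component $q^A$ depends only on the marginal on $A$, and so is the same for all blocks containing $A$.

Let $q$ be the sum of $q^A$ over all sets $A$ contained in some block. Its marginal on each block $B$ is $q_B$. Every $q_B$ tends to one as $\eta\to0$, and the state spaces are fixed, so $q$ tends to one as well. For small $\eta$ it defines a table $P$, which satisfies $\Sigma$ because each statement lies within a block.

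For $i\le k$, the four triples in $\Omega_i$ all have density $r_i$. Thus

$$\log\Omega_i=\eta^6\{\theta_i(x,y)+\theta_i(x',y')-\theta_i(x,y')-\theta_i(x',y)\}.$$

As after (6), $L(P)$ is the relation group of the given solution. This proves (ii). □

*Proof of Theorem 2.* **Step 1: a Diophantine description.** For a $k\times k$ integer matrix $M$, put $L_M=\{a\in\mathbb Z^k\mid a^{\mathsf T}M=0\}$. Let $\mathcal M$ be the set of matrices with $L_M\in\mathcal F$. By F1, every member of $\mathcal F$ has the form $L_M$. By F3, $\mathcal M$ is recursively enumerable.

By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set of tuples of positive integers is a projection of the set of positive integer zeros of an integer polynomial (Matiyasevich 1993). Write each matrix entry as a difference of positive integers, and introduce variables for intermediate sums and products. We obtain a finite system $\mathcal D$ in positive integers $c_0,\dots,c_q$, with equations of the forms

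$$c_i=1,\qquad c_i+c_j=c_l,\qquad c_ic_j=c_l .$$

For suitable indices $\alpha(i,l)$ and $\beta(i,l)$, the matrix

$$M(c)_{il}=c_{\alpha(i,l)}-c_{\beta(i,l)}$$

ranges exactly over $\mathcal M$ as $c$ ranges over the solutions of $\mathcal D$. By adding variables, we also arrange that $c_0=k$ in every solution, and that each index $j$ used in $M(c)$ has an equation $c_jc_j=c_{j'}$.

**Step 2: the operator system.** Take generators $\sigma_j,\varepsilon_j$ for $j=0,\dots,q$, and abbreviate $e_j=(1-\varepsilon_j)/2$. Equations involving $e_j$ are to be multiplied by two. The unknowns are $\theta_1,\dots,\theta_k$, an operator $I$, operators $C_j,D_j$, and one operator $B$ for each product equation of $\mathcal D$. For every generator $g$ and every $j$, impose

$$gI=Ig,\qquad gC_j=C_jg,\qquad \varepsilon_j^2I=I,\tag{8}$$

$$e_jD_j=D_je_j=0,\qquad \sigma_j^{-1}D_j\sigma_j-D_j=C_je_j-I.\tag{9}$$

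For the three kinds of equations in $\mathcal D$, impose respectively

$$C_i=I,\qquad C_i+C_j=C_l,\qquad \sigma_j^{-1}B\sigma_j-B=C_le_j-C_i.\tag{10}$$

Finally, impose

$$\theta_i=\sum_{l=1}^k\sigma_0^{\,l}\,(C_{\alpha(i,l)}-C_{\beta(i,l)}),\qquad i=1,\dots,k.\tag{11}$$

**Step 3: compression.** Take any solution and complexify it. A *compression* is a pair $(W,\phi)$ of the following kind. The space $W\ne\{0\}$ is a finite-dimensional subspace of $\mathcal H$, invariant and irreducible under the generators. The map $\phi:W\to\mathcal K$ is linear and commutes with the generators.

For an operator $A:\mathcal K\to\mathcal H$, put $\hat A=\Pi_WA\phi$, where $\Pi_W$ is the orthogonal projection onto $W$. This projection commutes with the generators, so the compressed unknowns satisfy (8)–(11) on $W$. By Schur's lemma, $\hat I=\lambda$ and $\hat C_j=c_j$ are scalars. Put $d=\dim W$ and $t_j=\operatorname{tr}_We_j$. Taking traces in (9) and in the last equation of (10) gives

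$$c_jt_j=\lambda d,\qquad c_lt_j=c_id.\tag{12}$$

Suppose first that $\lambda=0$. For an index $j$ used in $M(c)$, we have $c_jt_j=0$ and $c_{j'}t_j=c_jd$. Hence $c_j^2d=0$, and so $M(c)=0$.

If $\lambda\ne0$, rescale $\phi$ so that $\lambda=1$, and call the compression *normalized*. We claim that $c$ is then a positive integer solution of $\mathcal D$.

Fix $j$ and drop it from the notation. By (8) and (12), $e$ is a nonzero idempotent on $W$. Choose $v\ne0$ with $ev=v$. By (9), we have $\hat Dv=0$ and

$$\hat D\sigma=\sigma(\hat D-1+ce).$$

So $\sigma v$ is an eigenvector of $\hat D$ with eigenvalue $c-1$. If $w$ is an eigenvector with eigenvalue $\gamma\ne0$, then $ew=\gamma^{-1}e\hat Dw=0$, and $\sigma w$ is an eigenvector with eigenvalue $\gamma-1$.

We thus obtain the eigenvalues $c-1,c-2,\dots$ until zero is reached. Since $W$ is finite-dimensional, zero must be reached, and $c$ is a positive integer. The vectors $\sigma v,\dots,\sigma^cv$ have distinct eigenvalues, so the operators $\sigma,\dots,\sigma^c$ are linearly independent on $W$.

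The linear equations of $\mathcal D$ follow from (10). The product equations follow from (12), because $t_j=d/c_j$. This proves the claim. In particular $c_0=k$, and $\sigma_0,\dots,\sigma_0^k$ are linearly independent on $W$.

**Step 4: the relation group of a solution.** We show that it equals

$$\bigcap L_{M(c)},\tag{13}$$

where $c$ runs over the solutions of $\mathcal D$ given by normalized compressions. An empty intersection is $\mathbb Z^k$. By admissibility, (13) belongs to $\mathcal F$.

If $\sum_ia_i\theta_i=0$, then (11) gives $\sum_l(a^{\mathsf T}M(c))_l\,\sigma_0^l=0$ in every normalized compression. By linear independence, $a$ belongs to (13).

Conversely, let $a$ belong to (13), and put

$$A_l=\sum_ia_i\,(C_{\alpha(i,l)}-C_{\beta(i,l)}).$$

By Step 3, $\hat A_l=0$ in every compression, whether or not $\lambda=0$. Suppose that $A_l\ne0$. The operator $A_lA_l^*$ is compact, self-adjoint and nonzero, and by (8) it commutes with the generators. It therefore has a finite-dimensional invariant eigenspace with a positive eigenvalue.

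Choose an irreducible subspace $W$ of that eigenspace, and let $\phi$ be the restriction of $A_l^*$ to $W$. This is a compression with $\hat A_l\ne0$, a contradiction. Hence every $A_l$ vanishes, and $\sum_ia_i\theta_i=\sum_l\sigma_0^lA_l=0$.

**Step 5: permutation solutions.** Let $L\in\mathcal F$, and choose a solution $c$ of $\mathcal D$ with $L=L_{M(c)}$. Put

$$S=\prod_{j=0}^q\{0,\dots,c_j-1\}\times\{-1,1\},$$

with elements $(u,b)$. The permutation for $\sigma_j$ adds one to $u_j$ modulo $c_j$. The permutation for $\varepsilon_j$ changes the sign of $b$ exactly when $u_j=0$.

The functions that are even in $b$ and those that are odd in $b$ form complementary invariant subspaces. Define every unknown to be zero on the even functions. On the odd functions, $e_j$ is multiplication by $1_{[u_j=0]}$. There we let $I=1$ and $C_j=c_j$, and let $D_j$ be multiplication by $u_j$. For an equation $c_ic_j=c_l$, we let $B=c_iD_j$. We define the $\theta_i$ by (11).

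On the odd functions, $\sigma_j^{-1}D_j\sigma_j$ is multiplication by $u_j-1+c_j1_{[u_j=0]}$. This gives (9) and the last equation of (10), and the other equations are immediate. All unknowns annihilate constants and have ranges consisting of odd functions, so their kernels have mean zero in each argument.

We have obtained a permutation solution. On the odd functions, $\theta_i=\sum_lM(c)_{il}\,\sigma_0^l$, and the $k$ shifts $\sigma_0^l$ are linearly independent. Its relation group is therefore $L$. □

## References

Allman, E. S., Matias, C., Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics, 37*, 3099–3132.

Darroch, J. N. (1962). Interactions in multi-factor contingency tables. *Journal of the Royal Statistical Society: Series B, 24*, 251–263.

Dawid, A. P. (1979). Conditional independence in statistical theory (with discussion). *Journal of the Royal Statistical Society: Series B, 41*, 1–31.

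Fu, H., Miller, C. A., Slofstra, W. (2021). The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*, 293–325.

Kirkwood, J. G. (1935). Statistical mechanics of fluid mixtures. *Journal of Chemical Physics, 3*, 300–313.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications, 18*, 95–138.

Kühne, L., Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory, 69*, 3493–3510.

Masser, D. W. (1988). Linear relations on algebraic groups. In A. Baker (Ed.), *New advances in transcendence theory* (pp. 248–262). Cambridge: Cambridge University Press.

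Matiyasevich, Yu. V. (1993). *Hilbert's tenth problem*. Cambridge: MIT Press.

Pearl, J., Paz, A. (1987). Graphoids: a graph-based logic for reasoning about relevance relations. In D. Hogg, L. Steels (Eds.), *Advances in artificial intelligence* (pp. 357–363). Amsterdam: North-Holland.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes* (Vol. B, pp. 377–396). Dordrecht: Kluwer.

Studený, M. (2005). *Probabilistic conditional independence structures*. London: Springer.

Tanaka, K., Studený, M., Takemura, A., Sei, T. (2015). A linear-algebraic tool for conditional independence inference. *Journal of Algebraic Statistics, 6*, 150–167.

Wang, J. (2010). A universal algebraic approach for conditional independence. *Annals of the Institute of Statistical Mathematics, 62*, 747–773.
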